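# The number of integer variables in robust optimization with multi-attribute quasi-concave choice functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preference robust optimization with quasi-concave choice functions is modeled by a mixed-integer program with one binary variable for every ordered pair of prospects. In this paper, we determine up to constant factors how many integer variables are needed, in the worst case, for $N$ prospects in $\mathbb R^d$. For increasing, Lipschitz continuous, quasi-concave choice functions, the order is $N$ when $d=2$ and $N\log N$ for every $d\ge3$. These lower bounds allow general integer variables and arbitrary convex constraints. They apply to any formulation that returns the exact robust value for all comparisons and benchmarks among the prospects. Without the Lipschitz condition, the answer changes. We prove that the value vectors of increasing quasi-concave functions then form a union of at most $(e(2r+3))^N$ order cones, where $r=\min\{d,N\}$. For rational prospects, values in $[0,1]$ and $r\ge2$, this yields a mixed-integer linear program of polynomial size with at most $N\log_2 r+4N$ binary variables. This number is optimal in the worst case up to a factor $1+o(1)$ as $r\to\infty$.

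## 1 Introduction

Decisions must often be taken for someone whose preferences are known only through a few observed choices. Preference robust optimization (PRO) protects against this lack of information by evaluating each decision under the least favorable preferences that agree with the observations. Whether such a model can be solved depends on how the set of plausible preferences is described to a solver.

Armbruster and Delage [2] treat this question for expected utility, and Delage and Li [5] treat it for convex risk measures. For concave utilities and convex risk measures, the admissible values at finitely many points form a polyhedron, and the robust value is found by linear programming.

Haskell, Huang and Xu [7] weaken concavity to quasi-concavity and allow several attributes. The admissible values no longer form a convex set. They describe this set through "hockey stick" support functions and obtain a mixed-integer linear program (MILP) with about $N^2$ binary variables for $N$ prospects. Mukherjee, Patra, Johnson and Morita [11] meet the same set, without a Lipschitz condition, in quasi-convex regression. Their formulation has $N^2-N$ binary variables.

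Wu, Haskell, Huang and Xu [15] later show that a version of the robust choice function can be evaluated by a sorting algorithm that solves a sequence of linear programs. Their method uses the special form of the worst-case objective. Other objectives, such as least squares, still call for a description of the feasible set. We know of no published formulation of either set with subquadratically many integer variables, and of no lower bound.

The number of integer variables has been studied for other models. Vielma and Nemhauser [14] encode disjunctions with logarithmically many binary variables, and Cevallos, Weltge and Zenklusen [3] prove lower bounds for small formulations of combinatorial polytopes. Lubin, Vielma and Zadik [9] introduce a parity argument, the midpoint lemma, which applies to formulations of any size. All of our lower bounds use it.

In this paper, we ask how far the quadratic count in [7] can be reduced. Prospects lie in $\mathbb R^d$, logarithms are to base 2, and $r=\min\{d,N\}$. Our contributions are as follows.

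- **Order cone representation.** The value vectors of increasing quasi-concave functions on any $N$ prospects form a union of at most $(e(2r+3))^N$ order cones (Theorem 4.1). Enumerating rankings, or a supporting half-space at each prospect, gives only $2^{O(N\log N)}$ cones in fixed dimension. It follows that, without the Lipschitz condition and for values in $[0,1]$, linearly many binary variables suffice in every fixed dimension (Theorem 4.4).

- **Sharp dependence on the dimension.** For $r\ge2$ this formulation has at most $N\log r+4N$ binary variables. Some sets of prospects require $N\log r-O(N\log\log r)$ integer variables (Theorem 4.6), and $\lfloor N/3\rfloor$ can be required already when $d=2$.

- **The cost of Lipschitz continuity.** For the Lipschitz model of [7], $\lceil\log N!\rceil$ binary variables always suffice, and $3N$ suffice when $d=2$ (Theorem 5.2). For every $d\ge3$ and every norm, some sets of prospects require $(\frac12-o(1))N\log N$ integer variables (Theorem 5.3). This holds even if the formulation need only return the exact robust values when comparisons are added as linear constraints.

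The lower bounds concern formulations and do not bound the running time of algorithms such as that of [15]. Our MILPs have polynomial size for rational prospects, with the $\ell_1$ or $\ell_\infty$ norm in the Lipschitz case. We make no claim about the strength of their relaxations.

Section 2 collects preliminaries, and Section 3 defines the formulations under study. Section 4 develops the order cone representation and shows that it is sharp. Section 5 treats the Lipschitz model, and Section 6 concludes. Standard facts are proved in the Appendix.

## 2 Preliminaries

As in [7], a prospect with $n$ attributes on a finite sample space $\Omega$ is a vector in $\mathbb R^d$, where $d=n|\Omega|$. Let $\mathcal R_{iqv}$ be the set of upper semi-continuous, increasing (that is, non-decreasing), quasi-concave functions $\rho:\mathbb R^d\to\mathbb R$.

Lipschitz continuity refers to a fixed norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. We scale the Lipschitz constant to 1 and put
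$$B\triangleq\{s\in\mathbb R^d_+:\|s\|_*\le1\}.$$
The MILP of [7] corresponds to $\|\cdot\|_*=\|\cdot\|_\infty$. Throughout, $\Theta\subset\mathbb R^d$ is a set of $N$ prospects.

**Definition 2.1** (Value vectors). $V(\Theta)\subset\mathbb R^\Theta$ is the set of vectors $(\rho(\theta))_{\theta\in\Theta}$ with $\rho\in\mathcal R_{iqv}$. The subset obtained from 1-Lipschitz $\rho\in\mathcal R_{iqv}$ is $V_{\rm Lip}(\Theta)$.

For $A\subset\Theta$ and $v\in\mathbb R^\Theta$, write
$$K(A)\triangleq\operatorname{conv}A+\mathbb R^d_+,\qquad P_\theta(v)\triangleq\{a\in\Theta:v_a>v_\theta\},$$
with $K(\emptyset)=\emptyset$. We say that $A$ *covers* $\theta$ if $\theta\in K(A)$.

**Definition 2.2** (Order cone). For a family $s=(s_\theta)_{\theta\in\Theta}$ of vectors in $\mathbb R^d_+$, let
$$C(s)\triangleq\{v\in\mathbb R^\Theta: v_a\le v_\theta\text{ whenever }\langle s_\theta,a-\theta\rangle\le0\}.$$

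The next proposition is known. See [11, Lemmas 3.1 and 3.2] for part (i), and [12] and [7, Section 4] for part (ii). The Appendix contains a short proof.

**Proposition 2.3.** *The following assertions hold.*

*(i) These three conditions are equivalent: $v\in V(\Theta)$; no $\theta\in\Theta$ is covered by $P_\theta(v)$; and $v\in C(s)$ for some $s$.*

*(ii) $v\in V_{\rm Lip}(\Theta)$ if and only if there are $s_\theta\in B$ with*
$$v_a-v_\theta\le\langle s_\theta,a-\theta\rangle,\qquad\forall\theta\in\Theta,\ a\in P_\theta(v).\tag{1}$$

*(iii) If $v\in V(\Theta)$, then $\varepsilon v\in V_{\rm Lip}(\Theta)$ for all sufficiently small $\varepsilon>0$.*

## 3 Formulations of the robust preference model

Elicited comparisons form a set $E\subset\Theta\times\Theta$. A vector $v$ *satisfies* $E$ if $v_a\ge v_{a'}$ for all $(a,a')\in E$. The ambiguity set $\mathcal S_E$ of [7] consists of the 1-Lipschitz $\rho\in\mathcal R_{iqv}$ with $\rho(0)=0$ whose values satisfy $E$. The robust value of $X\in\Theta$ against a benchmark $Y\in\Theta$ is
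$$\psi_E(X,Y)\triangleq\inf_{\rho\in\mathcal S_E}\{\rho(X)-\rho(Y)\}=\inf\{v_X-v_Y:v\in V_{\rm Lip}(\Theta)\text{ satisfies }E\}.\tag{2}$$
The second equality holds because adding a constant to $\rho$ does not change differences.

When $X$ is included in $\Theta$, the MILP of [7] describes $V_{\rm Lip}(\Theta)$ by the constraints
$$v_a-v_\theta\le\langle s_\theta,a-\theta\rangle+Mx_{\theta,a},\qquad v_a-v_\theta\le M(1-x_{\theta,a}),\qquad s_\theta\in B,\tag{3}$$
with binary $x_{\theta,a}$ for all $a\ne\theta$. We take $M=2\max_{a,\theta}\|a-\theta\|$, so that a constraint containing $M$ is redundant for $v\in V_{\rm Lip}(\Theta)$. We compare (3) with a much wider class of formulations.

**Definition 3.1** (Formulation). A set $F\subset\mathbb R^\Theta$ has a *formulation with $k$ integer variables* if
$$F=\{v:(v,w,z)\in Q\text{ for some }w\in\mathbb R^p,\ z\in\mathbb Z^k\}$$
for some $p$ and some convex set $Q$. The formulation is *compact* if it is an MILP with binary $z$ that can be constructed in time polynomial in the encoding length of $\Theta\subset\mathbb Q^d$.

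To compute (2), one need not describe $V_{\rm Lip}(\Theta)$ exactly. The next definition asks only for the correct optimal values.

**Definition 3.2.** A set $F\subset\mathbb R^\Theta$ *evaluates $\psi$* if
$$\inf\{v_X-v_Y:v\in F\text{ satisfies }E\}=\psi_E(X,Y),\qquad\forall X,Y\in\Theta,\ E\subset\Theta\times\Theta .$$

Let $\kappa(N,d)$ be the least $k$ such that $V(\Theta)\cap[0,1]^\Theta$ has a formulation with $k$ integer variables for every $N$-point set $\Theta\subset\mathbb R^d$. Define $\kappa_{\rm Lip}(N,d)$ in the same way for $V_{\rm Lip}(\Theta)$. Define $\kappa_\psi(N,d)$ by allowing any set that evaluates $\psi$. By (2), $\kappa_\psi\le\kappa_{\rm Lip}$. All three numbers are non-decreasing in $N$, because the values of extra prospects can be projected out.

**Proposition 3.3** (Midpoint lemma [9]). *If $F$ has a formulation with $k$ integer variables, then $F$ can be split into at most $2^k$ classes so that the midpoint of any two vectors in one class belongs to $F$.*

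*Proof.* Choose a lift $(v,w,z)\in Q$ for each $v\in F$ and classify by $z$ modulo 2. The midpoint of two lifts in one class lies in $Q$ and has integral $z$. ∎

**Proposition 3.4.** *Suppose $F$ evaluates $\psi$. For all $v\in F$, $\theta\in\Theta$, $A\subset\Theta$ and $y\in\operatorname{conv}A$,*
$$v_\theta\ge\min_{a\in A}v_a-\|\theta-y\|.\tag{4}$$

*Proof.* Let $Y$ minimize $v$ over $A$, so that $v$ satisfies $E=A\times\{Y\}$. Every $\rho\in\mathcal S_E$ has $\rho(\theta)\ge\rho(y)-\|\theta-y\|\ge\rho(Y)-\|\theta-y\|$. Hence $v_\theta-v_Y\ge\psi_E(\theta,Y)\ge-\|\theta-y\|$. ∎

These two facts already give a linear lower bound.

**Proposition 3.5.** *For $d\ge2$, both $\kappa(N,d)$ and $\kappa_\psi(N,d)$ are at least $\lfloor N/3\rfloor$.*

*Proof.* Let $m=\lfloor N/3\rfloor\ge1$. Take the prospects $y_j=(j,1/j,0,\dots,0)$ for $1\le j\le2m$ and $q_i=(y_{2i-1}+y_{2i})/2$ for $1\le i\le m$. Let $H$ consist of exactly one point from each pair $\{y_{2i-1},y_{2i}\}$.

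In the first two coordinates, the line through a pair has a positive normal, and all other $y_j$ lie strictly above it. Hence $H$ covers no prospect outside $H$, and $\mathbf 1_H\in V(\Theta)$. If $H$ and $H'$ differ on pair $i$, then the midpoint of $\mathbf 1_H$ and $\mathbf 1_{H'}$ is smaller at $q_i$ than at both $y_{2i-1}$ and $y_{2i}$. It is therefore not in $V(\Theta)$, and Proposition 3.3 gives $\kappa\ge m$.

Now let $F$ evaluate $\psi$. Let $E$ impose indifference within $H$ and within $\Theta\setminus H$, and take $X\notin H$ and $Y\in H$. Proposition 2.3(iii) gives $\psi_E(X,Y)<0$. So $F$ contains a two-valued vector whose larger value is taken exactly on $H$. The midpoint of two such vectors for different $H$ violates (4) at some $q_i$. ∎

## 4 Order cone representation

In this section we drop the Lipschitz condition. By Proposition 2.3, $V(\Theta)$ is the union of all the cones $C(s)$. We show that few of them are needed.

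**Theorem 4.1.** *For every $N$-point set $\Theta\subset\mathbb R^d$, with $r=\min\{d,N\}$, the set $V(\Theta)$ is a union of at most*
$$\binom{(2r+3)N}{N}\le\big(e(2r+3)\big)^N$$
*order cones $C(s)$.*

Given $v\in V(\Theta)$, we must specify a half-space that separates each $\theta$ from $P_\theta(v)$, using only $O(\log r)$ bits per prospect. This is too little to transmit the ranking of $v$. Instead, we insert the prospects in a different order, generated by a depth-first search. This order yields valid half-spaces, and it can be retraced backwards from a short message.

Counting by reversing an algorithm is in the spirit of the entropy compression method associated with Moser [10]. The small determining subsets defined next play the role of bases in low-dimensional linear programming [4]. A related count is Fredman's bound, reported in [6], that $N$ subsets of an $N$-element set have only $2^{O(N)}$ possible patterns of maxima.

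Number the prospects $1,\dots,N$ arbitrarily. In this section distances are Euclidean, and the distance to the empty set is $+\infty$.

**Definition 4.2** (Core). For $\theta\in\Theta$ and $A\subset\Theta$, consider the sets $A'\subset A$ with $\operatorname{dist}(\theta,K(A'))=\operatorname{dist}(\theta,K(A))$. The one that minimizes $\sum_{a\in A'}2^{\text{number of }a}$ is denoted $\operatorname{core}_\theta(A)$. Let $\nu_\theta(A)=y-\theta$, where $y$ is the point of $K(A)$ nearest to $\theta$, and let $\nu_\theta(\emptyset)=0$.

We use three properties.

- **(P1)** $|\operatorname{core}_\theta(A)|\le r+1$. Indeed, a core is minimal under inclusion, and Carathéodory's theorem applies.
- **(P2)** If $\operatorname{core}_\theta(A)\subset A'\subset A$, then $\operatorname{core}_\theta(A')=\operatorname{core}_\theta(A)$ and $\nu_\theta(A')=\nu_\theta(A)$. This holds because the three sets give the same distance and the nearest point is unique.
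- **(P3)** $\nu_\theta(A)\ge0$, and if $A$ does not cover $\theta$, then $\langle\nu_\theta(A),a-\theta\rangle>0$ for all $a\in A$. Both statements follow from the optimality condition for projection onto $K(A)$.

Fix $v\in V(\Theta)$ and write $P_\theta=P_\theta(v)$. The following algorithm keeps, for each $\theta$, the set $U_\theta$ of prospects that have been shown to $\theta$. Increasing and decreasing order refer to the fixed numbering.

> **Algorithm 1** (Encoding)
>
> **Step 1:** Set $U_\theta=\emptyset$ for all $\theta$.
>
> **Step 2:** Go through $x\in\Theta$ in increasing order. If Insert$(x)$ has not been called, declare $x$ a *root* and call Insert$(x)$.
>
> **Insert$(x)$:** For each $\theta\in\Theta$ in increasing order, perform the following *move* $(x,\theta)$.
>
> (a) Let $A=U_\theta\cup P_\theta$. If $A$ does not cover $\theta$ but $A\cup\{x\}$ does, say that $\theta$ *closes at* $x$. In this case set
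> $$G_\theta=\big(\operatorname{core}_\theta(A)\cup\operatorname{core}_\theta(A\cup\{x\})\big)\setminus\{x\}\tag{5}$$
> and go through $y\in G_\theta$ in increasing order. If Insert$(y)$ has not been called, *mark* $y$ in $G_\theta$ and call Insert$(y)$.
>
> (b) Add $x$ to $U_\theta$.

Insert is called exactly once for each prospect. The algorithm therefore terminates, with $U_\theta=\Theta$ for all $\theta$.

**Proposition 4.3.** *Each $\theta$ closes exactly once. Suppose it closes at $x$. Let $A$ be the set in part (a) of that move, and let $U$ be the value of $U_\theta$ just before part (b). Then*
$$G_\theta\subset U\subset A.\tag{6}$$

*Proof.* Whenever $\theta$ closes at $x$, we have $x\notin P_\theta$, and so $v_x\le v_\theta$. A prospect $y$ that is marked in this move belongs to $A$. It does not belong to $U_\theta$, since Insert$(y)$ has not been called. Thus $y\in P_\theta$ and
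$$v_y>v_\theta\ge v_x.$$
Consequently, $v$ increases strictly from any call to the calls nested in it.

It follows that every call made during part (a), at any depth, has its argument in $P_\theta$. Hence $U_\theta\cup P_\theta$ remains equal to $A$ during part (a). This gives $U\subset A$, and it shows that $\theta$ does not close again during this time.

At the end of part (a), the unfinished calls are Insert$(x)$ and the calls enclosing it. Their arguments have value at most $v_x\le v_\theta$, so they are not in $P_\theta$. Every $y\in G_\theta\cap P_\theta$ has been called by then. Its call has therefore finished, and $y\in U$. The other elements of $G_\theta$ were in $U_\theta$ when the move began. This proves (6).

After part (b), $U_\theta$ contains $\operatorname{core}_\theta(A\cup\{x\})$ and so covers $\theta$. Thus $\theta$ closes at most once.

Finally, $U_\theta\cup P_\theta$ does not cover $\theta$ initially, by Proposition 2.3(i), and it does at the end. Consider the execution of part (b) after which it first covers $\theta$. If the test in part (a) of that move had failed, nothing would have changed between the test and part (b). But then the test would have succeeded. So $\theta$ closes in that move. ∎

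*Proof of Theorem 4.1.* We record the run of Algorithm 1 in a binary message. The first $N$ bits indicate the roots. For each $\theta$, a further $2r+2$ bits indicate which positions in the increasing list of $G_\theta$ were marked. These suffice by (P1). Every prospect is either a root or is marked once. So the message has length $(2r+3)N$ and contains exactly $N$ ones.

With $x$, $A$ and $U$ as in Proposition 4.3, put $s_\theta=\nu_\theta(A)$. Since $P_\theta\subset A$ and $A$ does not cover $\theta$, (P3) gives $v\in C(s)$. It remains to recover $s$ from the message and $\Theta$, without knowing $v$.

By (6), $U$ does not cover $\theta$, whereas $U\cup\{x\}$ does. Since $U_\theta$ only grows, the closing move is the only move whose part (b) turns $U_\theta$ into a set covering $\theta$. Moreover, (6) and (P2) give
$$\operatorname{core}_\theta(U)=\operatorname{core}_\theta(A),\quad\operatorname{core}_\theta(U\cup\{x\})=\operatorname{core}_\theta(A\cup\{x\}),\quad\nu_\theta(U)=s_\theta.\tag{7}$$
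We may therefore run the algorithm backwards.

> **Algorithm 2** (Decoding)
>
> **Step 1:** Set $U_\theta=\Theta$ and $s_\theta=0$ for all $\theta$.
>
> **Step 2:** Call Delete$(x)$ for the roots $x$ in decreasing order.
>
> **Delete$(x)$:** For each $\theta\in\Theta$ in decreasing order, do the following.
>
> (a) Remove $x$ from $U_\theta$.
>
> (b) If $U_\theta$ does not cover $\theta$ but $U_\theta\cup\{x\}$ does, set $s_\theta=\nu_\theta(U_\theta)$, compute $G_\theta$ from (5) with $A=U_\theta$, and call Delete$(y)$ for the marked $y\in G_\theta$ in decreasing order.

We claim that Delete$(x)$, started from the state $(U_\theta)_\theta$ at the end of Insert$(x)$, restores the state at the beginning of Insert$(x)$. We argue by induction from the innermost calls outward. A move that is not a closing move is undone by removing $x$, and the decoder's test then fails. At a closing move the test succeeds. By (7) the decoder obtains the correct $s_\theta$ and $G_\theta$, and by induction it undoes the nested calls in reverse order. This proves the claim, and shows that Algorithm 2 recovers $s$.

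Thus every $v\in V(\Theta)$ lies in a cone $C(s)$ determined by its message. Each such cone is contained in $V(\Theta)$ by Proposition 2.3(i). ∎

### 4.1 Reformulation with few binary variables

The decoder is efficient, so the message itself can serve as the vector of binary variables.

**Theorem 4.4.** *If $r=\min\{d,N\}\ge2$, then $V(\Theta)\cap[0,1]^\Theta$ has a formulation with at most $N\log r+4N$ binary variables. For rational $\Theta$ the formulation is compact.*

*Proof.* Let $k=\lceil\log\binom{(2r+3)N}{N}\rceil$. Then $k\le N\log(3.5\,e\,r)+1\le N\log r+4N$.

Read $z\in\{0,1\}^k$ as the lexicographic rank of a message with $N$ ones, and run Algorithm 2. Stop and return $s=0$ if the rank is out of range, a mark refers to a nonexistent position, or Delete is called twice for one prospect. In every case the output satisfies $s\ge0$.

Put $x_{\theta,a}=1$ if $\langle s_\theta,a-\theta\rangle\le0$, and $x_{\theta,a}=0$ otherwise. Express the map $z\mapsto x$ by the linear system of Proposition A.1, and add
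$$0\le v_\theta\le1,\qquad v_a-v_\theta\le1-x_{\theta,a},\qquad\forall a,\theta\in\Theta .$$
For each $z$, the feasible $v$ form the set $C(s)\cap[0,1]^\Theta$. By the proof of Theorem 4.1, the union of these sets is $V(\Theta)\cap[0,1]^\Theta$.

For rational data, distances and nearest points are found exactly in polynomial time by convex quadratic programming [8]. A core is found by scanning $A$ in decreasing order and deleting each element whose removal preserves the distance. Hence $z\mapsto x$ is computable in polynomial time. ∎

**Remark 4.5.** By Theorem 4.1, minimizing any convex objective over $V(\Theta)$ reduces to at most $(e(2r+3))^N$ convex problems whose constraints all have the form $v_a\le v_\theta$. Examples are least squares and the negative log-likelihood of logit comparisons. Theorems 4.1 and 4.4 also hold without monotonicity: replace $K(A)$ by $\operatorname{conv}A$ and drop the sign restriction on $s_\theta$ in the same proofs. They therefore apply to both regression problems in [11].

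### 4.2 The role of the dimension

We now show that the term $N\log r$ has the correct leading constant.

**Theorem 4.6.** *There is an absolute constant $c$ such that, whenever $r=\min\{d,N\}\ge4$, both $\kappa(N,d)$ and $\kappa_{\rm Lip}(N,d)$ are at least $N\log r-cN\log\log r$.*

*Proof.* By enlarging $c$ we may assume that $r$ is large. Put
$$b=\lceil\log r\rceil,\qquad g=\lfloor r/b^2\rfloor,\qquad D=bg\le d,\qquad m=\Big\lfloor\frac{N}{g(b+1)}\Big\rfloor.$$
With $\mathbf e_i$ the unit vectors, let $\Theta$ consist of the $gm(b+1)\le N$ prospects
$$a_{i,j}=\frac{\mathbf e_i}{j}\quad(1\le i\le D,\ 1\le j\le m),\qquad q_t=\frac{\mathbf e_1+\dots+\mathbf e_D}{tb+1}\quad(1\le t\le gm).$$

A *schedule* is a sequence of $m$ ordered partitions of $\{1,\dots,D\}$, each into $g$ groups of size $b$. There are $(D!/(b!)^g)^m\ge(g/e)^{Dm}$ schedules. For $1\le t\le gm$, let $u^t$ be the sum of the indicator vectors of the first $t$ groups in the schedule. These vectors increase with $t$. Their entries are at most $m$ and sum to $tb$.

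Let $v_\theta=3^{-t}$, where $t$ is the first index with $\langle u^t,\theta\rangle\ge1$, and let $v_\theta=0$ if there is no such index. If the least value on a nonempty set $P_\theta(v)$ is $3^{-t}$, then $\langle u^t,a\rangle\ge1>\langle u^t,\theta\rangle$ for all $a\in P_\theta(v)$. Hence $v\in V(\Theta)$. Also, $v_{q_t}\le3^{-t-1}$ for every schedule.

Take two different schedules, with vectors $u^t\ne\tilde u^t$ for some $t$. Their componentwise maximum $w$ has $\|w\|_1\ge tb+1$. Therefore
$$\sum_{i:\,w_i>0}\frac{w_i}{\|w\|_1}\,a_{i,w_i}=\frac1{\|w\|_1}\sum_{i:\,w_i>0}\mathbf e_i\le q_t,$$
so the prospects $a_{i,w_i}$ cover $q_t$. Each of them has value at least $3^{-t}$ under one of the two schedules. In the midpoint of the two value vectors, they all have value at least $3^{-t}/2>3^{-t-1}$. This midpoint is thus not in $V(\Theta)$.

Proposition 3.3 gives $\kappa\ge Dm\log(g/e)$. After all the vectors are multiplied by one small $\varepsilon>0$, it gives the same bound for $\kappa_{\rm Lip}$. Finally, $g(b+1)\le2N/b$ implies $Dm\ge N(1-3/b)$, and $\log(g/e)=\log r-O(\log\log r)$. ∎

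Together with Proposition 3.5, Theorems 4.4 and 4.6 show that $\kappa(N,d)$ has order $N\log\min\{d,N\}$, uniformly over $d\ge2$ and $N\ge3$.

## 5 Lipschitz continuous choice functions

We return to the model of [7]. The vector $s_\theta$ must now satisfy (1), which depends on the values of $v$ and not only on their ranking. We show that this changes the order of the answer from dimension three onward.

### 5.1 Reformulation through shellings

Call an ordering $\theta_1,\dots,\theta_N$ of $\Theta$ a *shelling* if each $\theta_i$ is a vertex of $K_i\triangleq K(\{\theta_1,\dots,\theta_i\})$. The next proposition shows that ties in $v$ can be broken consistently.

**Proposition 5.1.** *For each $v\in V_{\rm Lip}(\Theta)$ there are vectors $s_\theta\in B$ and a shelling along which $v$ is non-increasing, such that $v_a-v_\theta\le\langle s_\theta,a-\theta\rangle$ whenever $a$ precedes $\theta$.*

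*Proof.* By induction it suffices to find the last prospect $\theta$ and its vector $s_\theta$. Let $t=\min_a v_a$ and $H=\{a:v_a>t\}$. If $H$ is empty, take any vertex of $K(\Theta)$ and $s_\theta=0$. Otherwise define
$$\varphi(y)\triangleq\min_{s\in B}\max_{a\in H}\{v_a+\langle s,y-a\rangle\}.$$
For fixed $s$ the inner maximum is affine and increasing in $y$, so $\varphi$ is concave and increasing. It therefore attains its minimum over $K(\Theta)$ at a vertex $\theta\in\Theta$. We have $\varphi>t$ on $H$, and (1) gives $\varphi\le t$ on $\Theta\setminus H$. Hence $v_\theta=t$.

Let $s_\theta$ attain the minimum that defines $\varphi(\theta)$. For $a\in H$, the required inequality follows from $\varphi(\theta)\le t$. For $a\notin H$, it follows from $\varphi(\theta)\le\varphi(a)\le\varphi(\theta)+\langle s_\theta,a-\theta\rangle$. ∎

**Theorem 5.2.** *The set $V_{\rm Lip}(\Theta)$ has a formulation*

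*(i) with $\lceil\log N!\rceil$ binary variables, for every $d$;*

*(ii) with $3N$ binary variables, if $d=2$.*

*Both are compact when $\Theta$ is rational and the norm is $\ell_1$ or $\ell_\infty$.*

Part (i) is a direct logarithmic encoding. Part (ii) is analogous to the exponential bound on the number of crossing-free graphs in [1].

*Proof.* For any binary $x$, each solution $v$ of (3) satisfies (1). By Proposition A.1, it suffices to compute $x$ from a short string $z$ so that every $v\in V_{\rm Lip}(\Theta)$ solves (3) for some $z$. Invalid strings may be mapped to any $x$. Fix $v$, and take the shelling and vectors from Proposition 5.1.

Part (i). Let $z$ be the lexicographic rank of the shelling among all orderings. Put $x_{\theta,a}=0$ exactly when $a$ precedes $\theta$. Then (3) holds.

Part (ii). Let $\Gamma(\theta_i)$ be the set of at most two vertices adjacent to $\theta_i$ in the polygon $K_i$. Put
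$$\Lambda(\theta)=\theta+\operatorname{cone}(\Gamma(\theta)-\theta)+\mathbb R^2_+,$$
where the cone of the empty set is $\{0\}$. The unbounded edges of $K_i$ point in coordinate directions, so $K_i\subset\Lambda(\theta_i)$.

Set $x_{\theta,a}=0$ exactly when $a\in\Lambda(\theta)$. If $a$ precedes $\theta$, then $x_{\theta,a}=0$ and (3) holds. If $a$ follows $\theta$, then $v_a\le v_\theta$, which settles the case $x_{\theta,a}=1$. It also settles the case $x_{\theta,a}=0$, because $\langle s_\theta,\cdot-\theta\rangle$ is nonnegative on $\Gamma(\theta)$ and hence on $\Lambda(\theta)$.

It remains to encode $\Gamma$. The counts $\gamma(a)=|\{\theta:a\in\Gamma(\theta)\}|$ sum to at most $2N$. Written in unary with separators, they occupy at most $3N$ bits. We show that they determine $\Gamma$, using the following observation. If $y$ and $y'$ are distinct nonadjacent vertices of $K(A)$, then $y$ is a vertex of $K(A\setminus\{y'\})$ with the same two edges. Indeed, these edges are faces of the larger polygon and lie in the smaller one.

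Choose any vertex $\theta$ of $K(\Theta)$ with $\gamma(\theta)=0$. One exists, since $\theta_N$ qualifies. Say $\theta=\theta_i$. For each $j>i$, the prospects $\theta$ and $\theta_j$ are nonadjacent vertices of $K_j$. The observation now has two consequences:

- The edges at $\theta$ are the same in $K_i,\dots,K_N$. So $\Gamma(\theta)$ can be read from $K(\Theta)$.
- Removing $\theta$ leaves a shelling of $\Theta\setminus\{\theta\}$ with the same sets $\Gamma(\theta_j)$.

We record $\Gamma(\theta)$, decrease $\gamma$ by one on this set, remove $\theta$, and repeat. This recovers $\Gamma$ in polynomial time. ∎

### 5.2 The lower bound in dimension three

The next theorem shows that Theorem 5.2(i) is optimal within a factor $2+o(1)$ as soon as $d\ge3$.

**Theorem 5.3.** *There is an absolute constant $c$ such that, for all $d\ge3$ and $N\ge4$ and for every norm on $\mathbb R^d$,*
$$\kappa_{\rm Lip}(N,d)\ge\kappa_\psi(N,d)\ge\tfrac12N\log N-cN\log\log N .$$

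It helps to read $-v_\theta$ as the time at which $\theta$ enters a growing upper level set. We construct pairs $(p_i,q_i)$ and a few prospects $a_j$ that serve as a clock. Once $p_i$ and $a_j$ have entered, $q_i$ must follow within a delay $\delta_j$. Comparisons can force the pairs to enter in any order, each using almost its full delay. The delays are convex in $j$, so the average of two very different orders has a delay that is too long.

*Proof.* We may assume that $N$ is large. Put $b=\lceil\log N\rceil$, $J=\lfloor N/(2b+1)\rfloor$ and $m=Jb$. Define
$$\delta_j=1+3^{-j},\qquad T_j=b\sum_{l=1}^{j-1}\delta_l,\qquad T=T_{J+1},\qquad\eta=\frac{3^{-J}}{24\,T},\qquad\mu=\frac\eta T .$$

*Coordinates:* Choose a strictly positive vector $s_0$ with $\|s_0\|_*=1$, and choose $w_3$ with $\|w_3\|=\langle s_0,w_3\rangle=1$. Choose linearly independent $w_1,w_2$ orthogonal to $s_0$. For $k=1,2$, let $w_k^*$ have inner product 1 with $w_k$ and 0 with the other two vectors $w_l$. For a number $R$ to be fixed later, write
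$$[x,y,z]\triangleq Rx\,w_1+Ry\,w_2+z\,w_3 .$$
The functional $\ell[x,y,z]=\alpha x+\beta y+z$ is the inner product with $s_0+(\alpha w_1^*+\beta w_2^*)/R$. We will use finitely many pairs $(\alpha,\beta)$, none depending on $R$. We can therefore fix $R$ so large that, for all of them,
$$(1-\eta)\big(s_0+(\alpha w_1^*+\beta w_2^*)/R\big)\in B.\tag{8}$$

*Prospects:* For $1\le i\le m$ and $1\le j\le J$, let
$$p_i=[\,i,\,0,\,2Ti^2\,],\qquad q_i=(1-\mu)p_i+\mu\,[0,1,0],\qquad a_j=[\,0,\,1,\,\delta_j/\mu\,].$$
These $2m+J\le N$ prospects form $\Theta$. They satisfy
$$(1-\mu)p_i+\mu a_j=q_i+\delta_jw_3.\tag{9}$$
Let $F$ evaluate $\psi$ and have a formulation with $k$ integer variables. By (4) and (9), every $v\in F$ satisfies
$$v_{a_j}\ge v_{p_i}\quad\Longrightarrow\quad v_{p_i}-v_{q_i}\le\delta_j.\tag{10}$$

An *assignment* is a map $h:\{1,\dots,m\}\to\{1,\dots,J\}$ that takes each value $b$ times. It defines times $\tau$ as follows. Put $\tau(a_j)=T_j$. If $i$ is the $t$-th smallest element of $h^{-1}(j)$, put
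$$\tau(p_i)=T_j+(t-1)\delta_j,\qquad\tau(q_i)=T_j+t\delta_j .$$
The intervals $[\tau(p_i),\tau(q_i)]$ tile $[0,T]$, and every value of $\tau$ is an endpoint of a tile.

*Feasibility:* We claim that $-(1-\eta)^2\tau\in V_{\rm Lip}(\Theta)$. By (1) and (8), it suffices to find for each $\theta$ a functional $\ell$ with
$$\ell(a)-\ell(\theta)\ge(1-\eta)\big(\tau(\theta)-\tau(a)\big)\quad\text{whenever }\tau(a)<\tau(\theta).\tag{11}$$
This inequality is automatic if $\ell(a)-\ell(\theta)\ge T$. Note that $\alpha=-4Ti$ gives $\ell(p_l)-\ell(p_i)=2T(l-i)^2$.

- Let $\theta=p_i$. Take $\alpha=-4Ti$, which handles the other $p_l$. All remaining prospects have a positive second coordinate, so a large $\beta$ handles them.

- Let $\theta=a_j$. Take $\alpha=0$. For $l<j$ we have $\ell(a_l)-\ell(a_j)=(\delta_l-\delta_j)/\mu\ge3^{-J}/\mu\ge T$. All $p_i$ and $q_i$ have second coordinate less than 1, so a sufficiently negative $\beta$ handles them.

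- Let $\theta=q_i$, with $h(i)=j$. Take $\alpha=-4Ti$, and choose $\beta$ so that $\ell(a_j)=\ell(p_i)+T$. By (9),
$$\ell(p_i)-\ell(q_i)=\delta_j-\mu T=\delta_j-\eta\ge(1-\eta)\delta_j,$$
which is (11) for $a=p_i$. For $l\ne i$ we have $\ell(p_l)-\ell(q_i)\ge2T$ and $\ell(q_l)-\ell(q_i)\ge2T(1-\mu)\ge T$. Finally, $\tau(a_l)<\tau(q_i)$ implies $l\le j$, and then $\ell(a_l)\ge\ell(a_j)\ge\ell(q_i)+T$.

This proves the claim.

*Near-optimal solutions:* Let $E=\{(a,a'):\tau(a)\le\tau(a')\}$. Let $Y=a_1$, and let $X$ be the prospect with $\tau(X)=T$. By the claim,
$$\psi_E(X,Y)\le-(1-\eta)^2T<-(1-2\eta)T.$$
So some $v^h\in F$ satisfies $E$ and has $v^h_Y-v^h_X>(1-2\eta)T$. Put $\sigma(\theta)=v^h_Y-v^h_\theta$.

Since $v^h$ satisfies $E$, prospects with equal $\tau$ have equal $\sigma$. For $h(i)=j$ we have $\tau(a_j)\le\tau(p_i)$, so (10) gives
$$\sigma(q_i)-\sigma(p_i)\le\delta_j=\tau(q_i)-\tau(p_i).$$
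Hence $\tau-\sigma$ is non-decreasing along the tiling. It equals 0 at $Y$ and is less than $2\eta T$ at $X$. Thus
$$0\le\tau-\sigma\le\varepsilon\triangleq3^{-J}/12\qquad\text{on }\Theta.\tag{12}$$

*Midpoints:* Suppose two assignments have $h(i)=j$ and $h'(i)=j'\ge j+3$ for some $i$. Let $\bar v=(v^h+v^{h'})/2$. Since $1\le\delta_l\le4/3$, averaging (12) for $h$ and $h'$ gives
$$\bar v_{a_{j+1}}-\bar v_{p_i}\ge\frac{T_j+T_{j+3}}2-T_{j+1}-\varepsilon\ge\frac{3b}2-\frac{4b}3-\varepsilon>0$$
and
$$\bar v_{p_i}-\bar v_{q_i}\ge\frac{\delta_j+\delta_{j'}}2-\varepsilon\ge1+\frac{3^{-j}}2-\varepsilon>1+\frac{3^{-j}}3=\delta_{j+1}.$$
These two inequalities violate (10), so $\bar v\notin F$.

*Counting:* Classify the assignments by the class of $v^h$ in Proposition 3.3. Within one class, each $h(i)$ is confined to three consecutive integers. A class therefore contains at most $3^m$ assignments. There are $m!/(b!)^J\ge(J/e)^m$ assignments in all, so
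$$k\ge m\log\frac J{3e}.$$
The theorem follows because $m=N/2-O(N/\log N)$ and $\log J=\log N-O(\log\log N)$. ∎

**Remark 5.4.** The pairwise inequalities $|v_a-v_\theta|\le\|a-\theta\|$ are linear and can be added to Theorem 4.4 without new integer variables. The extra logarithm in Theorem 5.3 comes from requiring a single extension to $\mathbb R^d$ that is both Lipschitz continuous and quasi-concave.

## 6 Conclusion

We have determined the order of the number of integer variables that quasi-concave choice functions require on $N$ prospects in the worst case:

| | $d=2$ | $d\ge3$ |
|---|---|---|
| Lipschitz model of [7] ($\kappa_\psi$ and $\kappa_{\rm Lip}$) | $N$ | $N\log N$ |
| No Lipschitz condition ($\kappa$) | $N$ | $N\log\min\{d,N\}$ |

The quadratic count can thus be reduced to $O(N\log N)$, and for the Lipschitz model in dimension three or more it cannot be reduced further. In each fixed dimension $d\ge3$, the Lipschitz condition alone accounts for the factor $\log N$.

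Several questions remain. For fixed $d\ge3$, we know the leading constant in the Lipschitz model only to lie between $1/2$ and $1$. Theorem 5.3 concerns exact evaluation and uses prospects of widely varying scales, so fewer variables may suffice for approximate evaluation or for random prospects. It would also be useful to realize the order cone representation by a small explicit system that does not simulate the decoder.

## Appendix A: Basic results

*Proof of Proposition 2.3.* Suppose first that (1) holds with some $s_\theta\ge0$. Then
$$\rho(y)=\min_{\theta\in\Theta}\big\{v_\theta+\max\{\langle s_\theta,y-\theta\rangle,0\}\big\}$$
is continuous, increasing and quasi-concave, and it agrees with $v$ on $\Theta$. It is 1-Lipschitz if all $s_\theta\in B$.

Part (i). Let $v$ be the value vector of some $\rho\in\mathcal R_{iqv}$. Then $\rho>v_\theta$ on $K(P_\theta(v))$, so $P_\theta(v)$ does not cover $\theta$. If no $\theta$ is covered by $P_\theta(v)$, strict separation gives $s_\theta\ge0$ with $\langle s_\theta,a-\theta\rangle>0$ for all $a\in P_\theta(v)$. This says that $v\in C(s)$. If $v\in C(s)$, then a large multiple of $s$ satisfies (1), and so $v\in V(\Theta)$.

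Part (ii). Sufficiency was shown above. For necessity, let $v$ be the value vector of a 1-Lipschitz $\rho\in\mathcal R_{iqv}$. The set $O=\{y:\rho(y)>v_\theta\}$ is open, convex and upward closed, and it omits $\theta$. If it is empty, take $s_\theta=0$. Otherwise separation gives $s_\theta\ge0$ with $\|s_\theta\|_*=1$ and $\langle s_\theta,y-\theta\rangle\ge0$ on $O$. For $a\in P_\theta(v)$, the open ball of radius $v_a-v_\theta$ about $a$ lies in $O$. Taking the infimum over this ball gives (1).

Part (iii). By the proof of part (i), $v$ satisfies (1) with some $s\ge0$. Multiply both $v$ and $s$ by a small $\varepsilon$. ∎

The last proposition is the standard simulation of Boolean circuits by linear inequalities; see [13].

**Proposition A.1.** *For every map $f:\{0,1\}^k\to\{0,1\}^{l}$ there is a linear system in $z$, $x$ and further continuous variables that has exactly one solution for each binary $z$, and this solution has $x=f(z)$. If $k$ is polynomially bounded and $f(z)$ is computed from $(\Theta,z)$ by a polynomial-time algorithm, then the system can be constructed from $\Theta$ in polynomial time.*

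*Proof.* Take a circuit for $f$ with AND and NOT gates. In the second case, such a circuit can be constructed in polynomial time. Give each gate a continuous variable $y$. For a NOT gate with input $y_1$, impose $y=1-y_1$. For an AND gate with inputs $y_1,y_2$, impose $0\le y\le y_1$, $y\le y_2$ and $y\ge y_1+y_2-1$. By induction over the circuit, binary inputs force each variable to equal the value of its gate. ∎
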